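# Self-Adaptive versus Preassigned Stepsizes in Gaussian Split Problems: A Sharp Factor of Two in the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration $x_{n+1}=P_C(x_n-\gamma_nA^*(Ax_n-y))$, the form that the proximal algorithm for split variational inclusions takes in compressed sensing. Here $C$ is a fixed closed convex set, $A$ is an $M\times N$ Gaussian matrix, and $y=Ax^*$ with $x^*\in C$. Let $d$ be the statistical dimension of the tangent cone of $C$ at $x^*$. We ask when the iteration converges linearly, with high probability, at a rate independent of the dimensions. A constant stepsize does so if $M\ge(2+\varepsilon)d$; the previous bound was $4d$. If $M\to\infty$, $N/M\to\infty$ and $M/d$ tends to a limit in $(1,2)$, no stepsize sequence chosen independently of $C$ and $y$ does so for all $C$. A self-adaptive rule, using a bounded number of trial steps and exact scalar searches, does so for $M\ge(1+\varepsilon)d$. We then consider $m$-sparse signals with $m,N/m\to\infty$, the $\ell_1$ ball of exact radius, and $M\sim2\alpha m\log(N/m)$ with $1<\alpha<2$. The best constant stepsize needs $(N/m)^{1-\alpha/2+o(1)}$ iterations to halve the error from the worst starting point, whereas the self-adaptive rule needs $O(1)$.

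**Keywords:** split variational inclusion problem; split feasibility problem; self-adaptive stepsize; compressed sensing; phase transition

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$. The split variational inclusion problem of Moudafi [1] asks for $x^*$ with $0\in B_1x^*$ and $0\in B_2Ax^*$. Writing $J^B_\beta=(I+\beta B)^{-1}$, Byrne et al. [2] solve it by

$$x_{n+1}=J^{B_1}_\beta\big(x_n-\gamma_nA^*(I-J^{B_2}_\beta)Ax_n\big)\tag{1}$$

with a constant stepsize in $(0,2/\|A\|^2)$. For the normal cones of closed convex sets $C$ and $Q$, the problem is the split feasibility problem [3], and (1) is the CQ algorithm [4]. In compressed sensing $Q=\{y\}$. The solution set is then $\Omega=\{x\in C:Ax=y\}$, and the algorithm is

$$x_{n+1}=T_{\gamma_n}x_n,\qquad T_\gamma x=P_C(x-\gamma A^*r(x)),\qquad r(x)=Ax-y.\tag{2}$$

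In 2019, Suantai, Kesornprom and Cholamjiak [5] equipped (1) with a version of the self-adaptive stepsize of López et al. [6]. For (2), their result is the following.

**Theorem 1** ([5])**.** *Let $\Omega\neq\emptyset$, $\inf_n\rho_n(4-\rho_n)>0$, $0<\theta_n<1$ and $\theta_n\to0$. If*

$$\gamma_n=\frac{\rho_n\|r(x_n)\|^2/2}{\|A^*r(x_n)\|^2+\theta_n},\tag{3}$$

*then $\{x_n\}$ converges weakly to a point of $\Omega$.*

In their experiments with Gaussian matrices and sparse signals, (3) was faster than a fixed stepsize. This raises the question of how much self-adaptivity can gain on such problems.

We work in the following **Gaussian model**. A closed convex set $C\subset\mathbb R^N$ and a point $x^*\in C$ are fixed, with $C\ne\{x^*\}$. The $M\times N$ matrix $A$ has independent $\mathcal N(0,1/M)$ entries, and $y=Ax^*$. Let $K$ be the closed cone generated by $C-x^*$. Its *statistical dimension* is $d=\mathbb E\|P_Kg\|^2$, where $g$ is a standard Gaussian vector. The condition $K\cap\ker A=\{0\}$, which ensures $\Omega=\{x^*\}$, has its phase transition at $M=d$ [7,8].

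Oymak, Recht and Soltanolkotabi [9] studied the speed of (2) in this model. Their parameter $d_0$ equals $d$ up to lower-order terms.

**Theorem 2** ([9], Theorems 2.3 and 2.4)**.** *In the Gaussian model, the following hold with high probability.*

*(i) If $M>4d_0$, a constant stepsize gives linear convergence with a factor depending only on $M/d_0$.*

*(ii) If $M>d_0$, a constant stepsize gives the factor $1-0.3(\sqrt M-\sqrt{d_0})^2/(M+N)$.*

The second factor tends to one as $N/M\to\infty$. Approximate message passing reaches the threshold $d$ in the proportional limit [10], but it has a memory term and is not of the form (2). To our knowledge, it was not known whether any choice of stepsizes makes (2) dimension-free between $d$ and $4d$.

We show that the threshold, in the worst case over $C$, is $2d$ for preassigned stepsizes and $d$ for self-adaptive ones.

- A constant stepsize gives a dimension-free rate when $M\ge(2+\varepsilon)d$ (Theorem 5).
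- Below $2d$, no sequence chosen independently of $C$ and $y$ gives such a rate for all $C$, even if it depends on $A$ (Theorem 7).
- A self-adaptive rule gives such a rate when $M\ge(1+\varepsilon)d$ (Theorem 6).

We also extend Theorem 5 to general sets $Q$ (Theorem 8). For the $\ell_1$ ball in the sparse limit, we find the exact exponent of the slowdown suffered by constant stepsizes (Theorem 9).

The factor two has a geometric cause. At suitable scales, $A$ maps small pieces of $C$ onto nearly round balls, as in Milman's form of Dvoretzky's theorem [11]. Seen from $y$, these balls have half-angle at most about $\arcsin\sqrt{d/M}$. Two successive residuals can form an obtuse angle only if this half-angle exceeds $\pi/4$. A well-chosen intermediate step turns the residual toward the centre of the ball and removes the obstruction.

## 2. Preliminaries

We write $\mathbb B(x,s)$ for a closed ball. The vector $\xi$ always has independent $\mathcal N(0,1/M)$ coordinates, and $w(E)=\mathbb E\sup_{z\in E}\langle\xi,z\rangle$.

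If $E$ is the set of unit vectors of a nonzero closed convex cone of statistical dimension $d$, then $d-1\le Mw(E)^2\le d$. The statistical dimensions of a cone and its polar add up to the ambient dimension. Both facts are in [7].

The next lemma collects Gaussian concentration and the inequalities of Chevet, Gordon, Sudakov and Talagrand; see [12–14].

**Lemma 1.** *There is an absolute constant $L_0$ such that the following hold.*

*(i) If $f$ is $R$-Lipschitz, then $\mathbb P(f(\xi)-\mathbb Ef(\xi)\ge u)\le e^{-Mu^2/(2R^2)}$ for $u>0$. The same holds for functions of $A$, with the Frobenius norm.*

*(ii) If $E\subset\mathbb B(0,R)$, then $\mathbb E\sup_E\|Az\|\le w(E)+R$. If $E\subset\mathbb R^N$ and $E'\subset\mathbb R^M$ consist of unit vectors, then $\mathbb E\inf_{z\in E}\sup_{p\in E'}\langle p,Az\rangle\ge w(E')-w(E)$.*

*(iii) A bounded set $E$ contains an $s$-net of cardinality at most $\exp(L_0Mw(E)^2/s^2)$.*

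*(iv) A compact set $E$ carries a probability measure $\mu$ such that*
$$\int_0^\infty\sqrt{\log(1/\mu(\mathbb B(x,u)))}\,du\le L_0\sqrt M\,w(E)\quad\text{for all }x\in E.$$

**Lemma 2.** *Let $E$ be compact with $w(E)\le1$, let $\zeta,s_1\in(0,1)$, and put $s_0=s_1e^{-6L_0/\zeta}$. Then $E$ is covered by finitely many balls $F=\mathbb B(z_F,s_F)$ with $z_F\in E$, $s_F\in[s_0,s_1]$ and $\sum_F\exp(-\zeta^2M/s_F^2)\le1$.*

**Proof.** Take $\mu$ from Lemma 1 (iv). For each $x\in E$, there is $u_x\in[s_0/5,s_1/5]$ with
$$\mu(\mathbb B(x,u_x))\ge\exp\big(-\zeta^2M/(5u_x)^2\big).$$
Otherwise, the integral would be at least $(\zeta\sqrt M/5)\log(s_1/s_0)>L_0\sqrt M$. Vitali's lemma gives a disjoint subfamily of these balls whose fivefold enlargements cover $E$. Their measures are bounded below and sum to at most one. □

**Lemma 3.** *Let $f_t:\mathbb R^N\to[-12,12]$, $t>0$, be $R$-Lipschitz functions that are monotone in $t$. For $0<u<1$,*
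$$\mathbb P\Big(\sup_t|f_t(\xi)-\mathbb Ef_t(\xi)|>2u\Big)\le\frac{50}{u}\,e^{-Mu^2/(2R^2)}.$$

**Proof.** Divide the parameters into at most $25/u$ classes, so that the means in each class lie in a closed interval of length $u$. The supremum and the infimum of a class are $R$-Lipschitz. By monotone convergence, their means lie in the same interval. Apply Lemma 1 (i) to both. □

We also need three facts about a ball with centre $a$. First,

$$\langle r,r'\rangle\ge\tfrac12\|a\|^2-\kappa^2\qquad\text{for }r,r'\in\mathbb B(a,\kappa),\tag{4}$$

because $2\langle r,r'\rangle=\|r+r'-a\|^2+\|a\|^2-\|r-a\|^2-\|r'-a\|^2$. Second, if $\|a\|=1$ and $\kappa>1/2$, there are unit vectors $p_\pm$ with $\kappa(p_++p_-)=a$. They satisfy

$$a-\kappa p_\pm=\kappa p_\mp,\qquad\langle a,\kappa p_\pm\rangle=\tfrac12,\qquad\langle\kappa p_+,\kappa p_-\rangle=\tfrac12-\kappa^2.\tag{5}$$

Third, for a unit vector $p$, bounded $\kappa$ and $0\le\delta\le1$, expanding the square gives

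$$\|r-a\|\le\kappa+\delta,\quad\langle p,r-a\rangle\le-\kappa+\delta\quad\Longrightarrow\quad r=a-\kappa p+O(\sqrt\delta).\tag{6}$$

## 3. Weak Convergence Results

In this section, $H_1$, $H_2$ and $A$ are arbitrary, and $\Omega\ne\emptyset$. For $x,z\in C$ and $\gamma\ge0$, put
$$\Psi_\gamma(x,z)=\|x-z\|^2+2\gamma\langle r(x),r(z)\rangle,\qquad\Phi(x,\gamma)=\min_{z\in C}\Psi_\gamma(x,z).$$
The minimum is attained at $T_\gamma x$, and $\Phi(x,\cdot)$ is continuous and concave. For $x^*\in\Omega$, we have $\Psi_\gamma(x,x^*)=\|x-x^*\|^2$. Strong convexity in $z$ therefore gives

$$\|T_\gamma x-x^*\|^2\le\|x-x^*\|^2-\Phi(x,\gamma).\tag{7}$$

Thus, $\Phi$ is a computable lower bound for the progress of a step. It also determines which constant stepsizes are admissible. Define
$$\gamma^*=\sup\{\gamma\ge0:\Psi_\gamma\ge0\text{ on }C\times C\}.$$

**Theorem 3.** *Consider (2) with $\gamma_n=\gamma>0$.*

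*(i) If $\gamma<\gamma^*$, then $\{x_n\}$ converges weakly to a point of $\Omega$ for every $x_1\in C$.*

*(ii) If $\gamma>\gamma^*$, then $\sup_n\langle r(x_n),r(x_{n+1})\rangle<0$ for some $x_1\in C$.*

**Proof.** (i) Take $\gamma'\in(\gamma,\gamma^*)$. Then $\Psi_\gamma(x,z)\ge(1-\gamma/\gamma')\|x-z\|^2$. By (7), the distances to all solutions are nonincreasing, $\Psi_\gamma(x_n,x_{n+1})\to0$ and $x_{n+1}-x_n\to0$. Hence, $r(x_n)\to0$, and all weak cluster points lie in $\Omega$. Opial's lemma [15] gives weak convergence.

(ii) Choose $x_1$ with $\Phi(x_1,\gamma)<0$. Since $\Psi_\gamma$ is symmetric,
$$\Psi_\gamma(x_{n+1},x_{n+2})\le\Psi_\gamma(x_{n+1},x_n)=\Psi_\gamma(x_n,x_{n+1}).$$
Hence, $2\gamma\langle r(x_n),r(x_{n+1})\rangle\le\Phi(x_1,\gamma)$ for all $n$. □

Part (i) is close to the sufficient condition in [9, Theorem 1.2]. The symmetric energy argument in (ii) is familiar from the theory of symmetric neural networks [16].

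Our self-adaptive rule chooses three stepsizes at a time. In the Gaussian model, the first step moves the residual to the boundary of a ball, the second turns it toward the estimated centre $\hat a$, and the third makes progress. The third step is related to the projection onto the intersection of $C$ with a separating half-space in [17].

**Algorithm 1.** Choose $x_1\in C$ and $J\in\mathbb N$. For $n=1,4,7,\dots$, carry out the following for each $\Gamma\in\{0,2^{-1},\dots,2^{-J}\}$.

1. Put $u=T_\Gamma x_n$, $r_0=r(x_n)$ and $r_1=r(u)$.
2. If $r_0$ and $r_1$ are linearly dependent, put $\Gamma'=0$. Otherwise, put $p_i=r_i/\|r_i\|$ and
$$\hat a=r_1+\frac{\langle p_1,r_1-r(T_\Gamma u)\rangle}{1-\langle p_0,p_1\rangle}\,p_0.$$
Choose a unit vector $\nu\in\operatorname{span}\{p_0,p_1\}$ with $\nu\perp\hat a$ and $\langle\nu,r_1\rangle\ge0$, and let $\varphi(\gamma)=\langle\nu,r(T_\gamma u)\rangle$. If $\varphi(\Gamma)\le0$, let $\Gamma'$ be a zero of $\varphi$ in $[0,\Gamma]$. If $\varphi(\Gamma)>0$, put $\Gamma'=\Gamma$.
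3. Put $v=T_{\Gamma'}u$, let $\Gamma''$ maximize $\Phi(v,\cdot)$ on $[0,1]$, and put
$$G(\Gamma)=\Phi(x_n,\Gamma)+\Phi(u,\Gamma')+\Phi(v,\Gamma'').$$

Perform three steps of (2), using the triple $(\Gamma,\Gamma',\Gamma'')$ with the largest $G$.

The zero in step 2 exists because $\varphi$ is continuous and $\varphi(0)\ge0$. The rule does not use $\|A\|$. One round needs at most $4J+2$ products with $A$ or $A^*$. Indeed, since $\langle p,r(z)\rangle=\langle A^*p,z\rangle-\langle p,y\rangle$, the two scalar searches need only projections and stored vectors. We assume that these searches are exact.

**Theorem 4.** *For every $J$, the sequence $\{x_{3k+1}\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$.*

**Proof.** Minimizing over all of $H_1$ gives $\Phi(x,\gamma)\ge2\gamma\|r(x)\|^2-\gamma^2\|A^*r(x)\|^2$. Hence, $G(0)\ge\|r(x_n)\|^2/(1+\|A\|^2)$. By (7),

$$\|x_{n+3}-x^*\|^2\le\|x_n-x^*\|^2-\max_\Gamma G(\Gamma).\tag{8}$$

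It follows that $r(x_{3k+1})\to0$, and Opial's lemma applies. □

## 4. Linear Convergence Results

We return to the Gaussian model. In Theorems 5, 6 and 8, "with high probability" means with probability at least $1-c^{-1}e^{-cM}$, where $c>0$ depends only on $\varepsilon$.

**Theorem 5.** *For every $\varepsilon>0$, there are $\gamma>0$ and $q<1$, depending only on $\varepsilon$, with the following property. If $M\ge(2+\varepsilon)d$, then with high probability*
$$\|T_\gamma x-x^*\|\le q\|x-x^*\|\qquad\text{for all }x\in C.$$

**Theorem 6.** *For every $\varepsilon>0$, there are $J_0$ and $q<1$, depending only on $\varepsilon$, with the following property. If $M\ge(1+\varepsilon)d$ and $J\ge J_0$, then with high probability Algorithm 1 satisfies*
$$\|x_{3k+1}-x^*\|\le q^k\|x_1-x^*\|\qquad\text{for all }x_1\in C\text{ and all }k\ge0.$$

For the proofs, translate so that $x^*=0$ and $y=0$. Put $\omega=\sqrt{d/M}$ and $C_t=C/t$ for $t>0$. The sets $C_t$ lie in $K$ and decrease with $t$. If $d\le M$, Lemma 1 (i) and (ii) show that, with high probability,

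$$\|Az\|\le3\|z\|\qquad\text{for all }z\in K.\tag{9}$$

**Lemma 4.** *Assume (9). Let $x\in C$ and $s,b\in(0,1]$. Suppose that $\langle Ax,Az\rangle\ge b\|x\|^2$ for all $z\in C\cap\mathbb B(x,s\|x\|)$. Then $\Phi(x,\gamma)\ge2b\gamma\|x\|^2$ for $0\le\gamma\le s^2/72$.*

**Proof.** We may rescale so that $\|x\|=1$. Let $z\in C$ and $\delta=\|z-x\|$. If $\delta\le s$, then $\Psi_\gamma(x,z)\ge2b\gamma$. If $\delta>s$, then $1+\delta\le2\delta^2/s^2$, so
$$\Psi_\gamma(x,z)\ge\delta^2-18\gamma(1+\delta)\ge\delta^2/2\ge36\gamma.\qquad□$$

The next lemma is the main tool. Part (b) says that each point has a range of scales at which its neighbourhoods in $C$ have almost the same round image. Part (c) concerns a point mapped near the boundary of this ball. Its neighbourhoods, at all smaller scales, have images that are almost bodies of revolution.

**Lemma 5.** *Let $\eta>0$ be smaller than a suitable absolute constant, let $\zeta=\eta^8$, and assume $d\le M$. There are $s_0,c>0$, depending only on $\eta$, such that the following holds with probability at least $1-c^{-1}e^{-cM}$. Inequality (9) is valid, and for every $t>0$ and every unit vector $e\in C_t$, there are $s\in[s_0,1]$, $a\in\mathbb R^M$ and $\kappa\ge0$ with these properties:*

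*(a) $\|a\|\le3$, $\kappa\le\omega+O(\zeta)$ and $\operatorname{dist}(0,\mathbb B(a,\kappa))\ge1-\omega-O(\zeta)$.*

*(b) For $\zeta^2s\le s'\le s$, the Hausdorff distance between $A(C_t\cap\mathbb B(e,s'))$ and $\mathbb B(a,\kappa)$ is $O(\zeta)$.*

*(c) Let $p$ be a unit vector, let $x\in C_t\cap\mathbb B(e,s)$ satisfy $\langle p,Ax-a\rangle\le-\kappa+\eta^7$, and let $0<s'\le s$. Then the support function $H$ of $A(C_t\cap\mathbb B(x,s'))-a$ satisfies $|H(v)-H(v')|=O(\eta)$ for all unit vectors $v,v'$ with $\langle v,p\rangle=\langle v',p\rangle$.*

*The constants in $O(\cdot)$ are absolute.*

**Proof.** We may assume that $M$ is large in terms of $\eta$. By Lemma 1, we may work on the event where (9) holds and $\|Az\|\ge(1-\omega-\zeta)\|z\|$ on $K$.

*Step 1: coverings.* Put $I=\lceil12/\zeta\rceil$. Apply Lemma 2 repeatedly to the set of unit vectors of $K$, obtaining coverings $\mathcal F_0,\dots,\mathcal F_I$. Choose the radii in $\mathcal F_0$ to be at most $\zeta^2$. Choose those in $\mathcal F_{i+1}$ to be at most $\zeta^2/3$ times the lower bound for the radii in $\mathcal F_i$. All radii are then at least some $s_0=s_0(\eta)$.

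Suppose that for each ball $F$ in these coverings we exclude events of total probability at most
$$c_1(\eta)(3/\zeta)^{2M}\exp(-2\zeta^2M/s_F^2).$$
Altogether, we then lose probability at most $c_1(\eta)(I+1)(3/\zeta)^{2M}e^{-M/\zeta^2}\le c_2(\eta)e^{-M}$. We call such events *negligible*. Let $\mathcal P$ be a $\zeta$-net of the unit sphere of $\mathbb R^M$ with at most $(3/\zeta)^M$ points.

*Step 2: roundness.* Put $E_{F,t}=C_t\cap\mathbb B(z_F,2s_F)$. Let $f_{F,t}(\xi)$ be $\sup_{z\in E_{F,t}}\langle\xi,z-z_F\rangle$ truncated to $[-12,12]$, and put $\kappa_{F,t}=\mathbb Ef_{F,t}(\xi)$. When $E_{F,t}\ne\emptyset$, symmetry gives $\kappa_{F,t}\ge0$. Moreover, $f_{F,t}(\xi)\le(1+2s_F)\|P_K\xi\|+|\langle\xi,z_F\rangle|$, so $\kappa_{F,t}\le\omega+O(\zeta)$.

For each $p\in\mathcal P$, apply Lemma 3 at $\xi=A^*p$, with $R=2s_F$ and $u=4\zeta$. The exceptional events are negligible. By (9), $\|A(z-z_F)\|\le9$ on $E_{F,t}$. Thus, for nonempty $E_{F,t}$, the truncation is inactive and the support function of $A(E_{F,t}-z_F)$ is $9$-Lipschitz. It follows that

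$$d_H\big(AE_{F,t},\,\mathbb B(Az_F,\kappa_{F,t})\big)\le17\zeta\qquad\text{whenever }E_{F,t}\ne\emptyset,\tag{10}$$

where $d_H$ is the Hausdorff distance.

*Step 3: choice of scale.* Given $t$ and $e$, choose $F_i\in\mathcal F_i$ containing $e$. The numbers $\kappa_{F_i,t}$ lie in $[0,12]$, so $\kappa_{F_{i+1},t}\ge\kappa_{F_i,t}-\zeta$ for some $i<I$. Put $F=F_i$, $s=s_F$, $a=Az_F$ and $\kappa=\kappa_{F,t}$. For $\zeta^2s\le s'\le s$,
$$E_{F_{i+1},t}\subset C_t\cap\mathbb B(e,s')\subset E_{F,t}.$$
By (10), $\|Az_{F_{i+1}}-a\|+\kappa_{F_{i+1},t}\le\kappa+34\zeta$. The two balls therefore differ by $O(\zeta)$, which proves (b). Every point of $AE_{F,t}$ has norm at least $1-\omega-O(\zeta)$, so (a) follows as well.

*Step 4: caps have small width.* For a ball $F$ and $p\in\mathcal P$, put
$$Z=\bigcup_{t>0}\{z\in E_{F,t}:\langle A^*p,z-z_F\rangle\le-\kappa_{F,t}+\eta^6\}.$$
This set depends on $A$ only through $A^*p$. We condition on $A^*p$ and assume $Z\neq\emptyset$. By (6) and (10),

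$$\|P_{p^\perp}A(z-z_F)\|=O(\eta^3)\qquad\text{for all }z\in Z.\tag{11}$$

Fix a unit vector $h\perp p$. Since $A^*h$ is independent of $A^*p$, Lemma 1 (i) gives $w(Z)\le\sup_Z\langle A^*h,z-z_F\rangle+4\zeta$ outside a negligible event. By (11), we then have $w(Z)\le L_1\eta^3$ for an absolute constant $L_1$.

*Step 5: rotational symmetry.* The event $w(Z)\le L_1\eta^3$ is determined by $A^*p$. On it, for each $R=2s_F(1+\eta)^{-j}$, $j\ge0$, Lemma 1 (iii) gives an $\eta R$-net $Z_R\subset Z$ with
$$\log|Z_R|\le L_0L_1^2\eta^4M/R^2\le\eta^2M/(4R^2).$$
Let $\mathcal V$ consist of the vectors $v=p\cos\phi+h\sin\phi$, where $\phi\in\eta\mathbb Z\cap[0,\pi]$ and $h$ runs over an $\eta$-net of the unit sphere of $p^\perp$ with at most $(3/\eta)^M$ points.

For $x'\in Z_R$ and $v\in\mathcal V$, consider
$$\sup\{\langle A^*v,z-x'\rangle:z\in C_t\cap\mathbb B(x',R)\},$$
truncated to $[-12,12]$. This is an $R$-Lipschitz function of $A^*h$, it is monotone in $t$, and its conditional mean does not depend on $h$. Apply Lemma 3 with $u=\eta$. The total failure probability is at most
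$$\frac{50|\mathcal V|}{\eta}\sum_Re^{-\eta^2M/(4R^2)}=O(\eta^{-2})\,|\mathcal V|\,e^{-\eta^2M/(16s_F^2)},$$
which is negligible even after summation over $p\in\mathcal P$.

By (9), for nonempty sets the truncation is again inactive, and the support functions are $12$-Lipschitz. Using (11) to shift from $Ax'$ to $Az_F$, we conclude that the support function of every nonempty set $A(C_t\cap\mathbb B(x',R))-Az_F$ is, on the unit sphere, within $O(\eta)$ of a function of $\langle v,p\rangle$.

Now let $p$, $x$ and $s'$ be as in (c), with $F$ from Step 3. Choose $p'\in\mathcal P$ within $\zeta$ of $p$. Then $x$ belongs to the set $Z$ associated with $F$ and $p'$. Take the smallest $R$ in the grid with $(1-\eta)R\ge s'$, and take $x'\in Z_R$ within $\eta R$ of $x$. With $D=C_t\cap\mathbb B(x,s')$, convexity gives
$$D\subset C_t\cap\mathbb B(x',R)\subset x+(1+O(\eta))(D-x).$$
By (9), the images of these sets differ by $O(\eta)$. This proves (c) with $p'$ in place of $p$. A rotation within $\zeta$ of the identity takes $p$ to $p'$, and it changes $H$ by $O(\zeta)$. □

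**Proof of Theorem 5.** Put $\beta=1-\sqrt{2/(2+\varepsilon)}$, so that $\beta\le1-\sqrt2\,\omega$. Apply Lemma 5 with $\eta$ small in terms of $\beta$. Given $x\in C\setminus\{0\}$, take $t=\|x\|$ and $e=x/t$. By (a),
$$\|a\|-\sqrt2\,\kappa\ge1-\omega-(\sqrt2-1)\omega-O(\zeta)\ge\beta-O(\zeta).$$
By (b) and (4), $\langle Ae,Az\rangle\ge\beta^2/8$ for all $z\in C_t\cap\mathbb B(e,s_0)$. Lemma 4 and (7) give the result with $\gamma=s_0^2/72$ and $q^2=1-\beta^2\gamma/4$. □

**Proof of Theorem 6.** Put $\beta=1-(1+\varepsilon)^{-1/2}$, so that $\beta\le1-\omega$. In this proof, the constants in $O(\cdot)$ may depend on $\beta$, and $\eta$ is small in terms of $\beta$.

Consider one round. The algorithm commutes with scaling, so we may assume that $x_n=e$ is a unit vector and write $C$ for $C_t$. Take $s$, $a$ and $\kappa$ from Lemma 5. By (a) and (b),

$$\langle a/\|a\|,Az\rangle\ge\beta/2\qquad\text{for all }z\in C\cap\mathbb B(e,s).\tag{12}$$

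Choose $J_0$ with $2^{-J_0}\le\zeta^3s_0^2$. One of the trial values then satisfies $\zeta^3s^2\le\Gamma<2\zeta^3s^2$. We bound $G(\Gamma)$ from below for this value.

*The first step.* For $z=T_\gamma x$, testing the projection inequality at $0$ and at $x$ gives

$$\|z\|\le(1+9\gamma)\|x\|,\qquad\|z-x\|^2\le\gamma\langle Ax,Ax-Az\rangle.\tag{13}$$

Thus, $u$ and all the points $T_\gamma u$, $0\le\gamma\le\Gamma$, lie within $O(\sqrt\Gamma)\le s/2$ of $e$. By (12), their residuals have norm at least $\beta/2$. Define $p_i=r_i/\|r_i\|$ for $i=0,1$. We also have

$$\Phi(e,\Gamma)+\Phi(u,\Gamma')\ge-O(\Gamma).\tag{14}$$

By (b), there is $z_0\in C\cap\mathbb B(e,\zeta^2s)$ with $Az_0=a-\kappa p_0+O(\zeta)$. Since $u$ minimizes $\Psi_\Gamma(e,\cdot)$,
$$\|u-e\|^2+2\Gamma\|r_0\|\langle p_0,Au-Az_0\rangle\le\|z_0-e\|^2\le\zeta\Gamma.$$
By (b) again, $\langle p_0,Au-Az_0\rangle\ge-O(\zeta)$. Hence,

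$$\|u-e\|^2=O(\zeta\Gamma),\qquad\langle p_0,Au-a\rangle\le-\kappa+O(\zeta).\tag{15}$$

Every point of $\mathbb B(e,\zeta^2s)$ is therefore at squared distance $O(\zeta\Gamma)$ from $u$. So the same argument applies to $T_\Gamma u$ and $p_1$. From (6), we obtain

$$r_1=a-\kappa p_0+O(\eta^4),\qquad AT_\Gamma u=a-\kappa p_1+O(\eta^4).\tag{16}$$

*The second step.* We claim that

$$\operatorname{dist}(Av,\mathbb Ra)=O(\eta^{1/4}).\tag{17}$$

Suppose first that $\|p_0-p_1\|\le\eta^{1/2}$. By (13) and (16),
$$\langle p_1,Av-a\rangle\le\langle p_1,r_1-a\rangle\le-\kappa+O(\eta).$$
So $Av=a-\kappa p_1+O(\eta^{1/2})$ by (6). Also, (16) gives $a=(\|r_1\|+\kappa)p_1+O(\eta^{1/2})$. This proves (17) in this case.

Suppose next that $\|p_0-p_1\|>\eta^{1/2}$. By (12), $\|p_0+p_1\|$ is bounded below in terms of $\beta$. We can therefore write $-p_1=\tau p_0+\sigma h$, where $h\perp p_0$ is a unit vector, $\sigma>0$ and $1/\sigma=O(\eta^{-1/2})$. Put $\Pi=\operatorname{span}\{p_0,p_1\}$.

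By (16),
$$\langle p_1,r_1-AT_\Gamma u\rangle=\kappa(1-\langle p_0,p_1\rangle)+O(\eta^4),$$
so $\hat a=a+O(\eta^3)$. Consequently, $\varphi(\Gamma)=-\kappa\langle\nu,p_1\rangle+O(\eta^3)\le O(\eta^3)$. In either branch of the choice of $\Gamma'$, we get

$$\langle\nu,Av\rangle=O(\eta^3).\tag{18}$$

It remains to show that $Av$ is close to $\Pi$. This is clear if $v=u$. Otherwise, $v$ minimizes $\langle p_1,A\,\cdot\rangle$ over $C\cap\mathbb B(u,\|v-u\|)$. By (15), part (c) of Lemma 5 applies to this set with $p=p_0$, and $H(-p_1)=\langle-p_1,Av-a\rangle$.

Put $k=P_{p_0^\perp}(Av-a)$. If $k\ne0$, comparing the directions $-p_1$ and $\tau p_0+\sigma k/\|k\|$ gives $\sigma(\|k\|-\langle h,k\rangle)=O(\eta)$. Hence,
$$\operatorname{dist}(Av-a,\Pi)^2=\|k\|^2-\langle h,k\rangle^2=O(\eta^{1/2}).$$
Since $\hat a$ and $\nu$ form an orthogonal basis of $\Pi$, this estimate and (18) prove (17).

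*The third step.* By (12) and (17), $Av=\lambda a/\|a\|+O(\eta^{1/4})$ with $\lambda\ge\beta/2$. Using (12) once more,
$$\langle Av,Az\rangle\ge\beta^2/8\qquad\text{for all }z\in C\cap\mathbb B(e,s).$$
As $\|v-e\|\le s/2$, Lemma 4 applies at $v$ with radius $s/4$ and $b=\beta^2/32$. Thus, $\Phi(v,\Gamma'')\ge c_3\beta^2s^2$ for an absolute constant $c_3>0$. Together with (14), this gives
$$G(\Gamma)\ge c_3\beta^2s^2-O(\zeta^3s^2)\ge c_3\beta^2s_0^2/2.$$
The theorem follows from (8). □

## 5. Preassigned Stepsizes

The next result shows that the constant two in Theorem 5 is optimal, even for variable stepsizes that depend on $A$, $M$, $N$ and the limit of $M/d$. For each fixed $T$, any sequence of $T$ such steps makes essentially no progress on one of $T+1$ fixed cones.

**Theorem 7.** *Fix $\alpha\in(1,2)$ and $T\in\mathbb N$, and let $M\to\infty$ and $N/M\to\infty$. There are deterministic closed convex cones $K_0,\dots,K_T\subset\mathbb R^N$, each of statistical dimension $(1+o(1))M/\alpha$, such that the following holds with probability tending to one. For all $\gamma_1,\dots,\gamma_T\ge0$, there are $i$ and $x_1\in K_i\setminus\{0\}$ such that (2), with $C=K_i$ and $x^*=0$, satisfies*
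$$\min_{n\le T+1}\|x_n\|\ge(1-o(1))\|x_1\|.$$

**Proof.** Put $\kappa=\alpha^{-1/2}$, so that $\kappa^2>1/2$. Choose integers $\Lambda\to\infty$ with $M\Lambda^{2T+2}<N$. For $0\le i\le T$, put $N_i=M\Lambda^{2i+2}$, $\delta_i=\kappa\Lambda^{-i-1}$ and
$$K_i=\{(s,z,0):s\in\mathbb R,\ z\in\mathbb R^{N_i},\ \|z\|\le\delta_is\}.$$
If $\xi_1$ and $\xi'$ are the first two blocks of $\xi$, then
$$\frac{\delta_i\|\xi'\|-|\xi_1|}{\sqrt{1+\delta_i^2}}\le\|P_{K_i}\xi\|\le\delta_i\|\xi'\|+|\xi_1|.$$
This gives the statistical dimension.

Write $A=[a,D_i,\,\cdot\,]$ in the corresponding blocks. By Lemma 1, with probability tending to one, $\|a\|=1+o(1)$ and $\delta_i^2D_iD_i^*=\kappa^2I+o(1)$ in operator norm for all $i$. Take $p_\pm$ from (5) for $a/\|a\|$.

The $T+1$ intervals $(\Lambda^{-2i-3},\Lambda^{-2i-1})$ are disjoint, so one of them contains no $\gamma_n$. Fix that $i$ and drop the index. Start from $x_1=(1,-\delta D^*p_-/\|D^*p_-\|,0)$, for which $Ax_1=\kappa p_++o(1)$.

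We claim that each step preserves the relation

$$Ax=s(\kappa p_\pm+o(1)),\qquad x=(s,z,0),\tag{19}$$

possibly with the other sign, and multiplies $s$ by at least $1-o(1)$. All error terms below are uniform in the stepsizes. By homogeneity, let $s=1$.

If $\gamma\le\Lambda^{-2i-3}$, then $\gamma\|[a,D]\|^2=o(1)$. Both $x$ and $Ax$ then change by $o(1)$.

If $\gamma\ge\Lambda^{-2i-1}$, then $\delta^2=o(\gamma)$. Before projection, the first two blocks are $\tilde s=1-\gamma(\frac12+o(1))$ and $\tilde z=z-\gamma D^*Ax$, where
$$\delta\|\tilde z\|=\gamma(\kappa^2+o(1)),\qquad\frac{\tilde z}{\|\tilde z\|}=-\frac{D^*p_\pm}{\|D^*p_\pm\|}+o(1).$$
In particular, $\|\tilde z\|>\delta\tilde s$ and $\tilde s+\delta\|\tilde z\|\ge1$. The projection onto the cone is therefore
$$s'\,(1,\delta\tilde z/\|\tilde z\|,0),\qquad s'=\frac{\tilde s+\delta\|\tilde z\|}{1+\delta^2}\ge1-o(1).$$
Its image is $s'(a-\kappa p_\pm+o(1))=s'(\kappa p_\mp+o(1))$. This proves the claim. Since $T$ is fixed, the theorem follows. □

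## 6. Split Feasibility Problem

Theorem 5 extends to a general convex constraint on $Ax$. In the Gaussian model, let $Q=Ax^*+Q_0$, where $Q_0\ni0$ is a fixed closed convex set. Let $K'$ be the closed cone generated by $Q_0$, and let $d'$ be its statistical dimension.

**Theorem 8.** *For every $\varepsilon>0$, there are $\gamma>0$ and $q<1$, depending only on $\varepsilon$, with the following property. If $M\ge(1+\varepsilon)(2d+d')$, then with high probability*
$$\|P_C(x-\gamma A^*(I-P_Q)Ax)-x^*\|\le q\|x-x^*\|\qquad\text{for all }x\in C.$$

**Proof.** Let $x^*=0$ and $\omega'=\sqrt{1-d'/M}$. Put $\beta=\varepsilon/(2+2\varepsilon)$, so that $\beta\le\omega'-\sqrt2\,\omega$, and take $\eta$ small in terms of $\beta$. Apply Lemma 1 (i) and (ii) with $E'$ the set of unit vectors in the polar of $K'$. With high probability,
$$\operatorname{dist}(Az,K')\ge(\omega'-\omega-\zeta)\|z\|\qquad\text{for all }z\in K.$$

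Rescale $C$ and $Q$ so that $x=e$ is a unit vector, and take $s$, $a$ and $\kappa$ from Lemma 5. Put $l=P_QAe\in K'$ and $r=Ae-l$. Since $0\in Q$, we have $\langle r,l\rangle\ge0$ and $\|r\|\le3$.

By (b), $\|a-l\|-\kappa\ge\omega'-\omega-O(\zeta)$. With (a), this gives $\|a-l\|-\sqrt2\,\kappa\ge\beta-O(\zeta)$. Applying (4) with centre $a-l$, we get
$$\langle r,Az\rangle\ge\langle Ae-l,Az-l\rangle\ge\beta^2/8\qquad\text{for all }z\in C\cap\mathbb B(e,s_0).$$
The new iterate minimizes $\|z-e\|^2+2\gamma\langle r,Az\rangle$ over $C$. The proofs of Lemma 4 and (7) now apply with $r$ in place of $Ax$. □

If $Q_0$ is a subspace, this iteration is (2) for a multiple of a Gaussian matrix with $M-d'$ rows. By Theorem 7, the coefficient of $d$ cannot be lowered.

## 7. Applications to Compressed Sensing

Let $x^*$ have exactly $m$ nonzero coordinates, and let $C=\{x:\|x\|_1\le\|x^*\|_1\}$. This is the LASSO problem tested in [5], here without noise and with the exact radius. For a stepsize rule, let $\mathcal T$ be the least $n$ such that
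$$\|x_{n+1}-x^*\|\le\tfrac12\|x_1-x^*\|\qquad\text{for all }x_1\in C,$$
with $\mathcal T=\infty$ if there is no such $n$.

**Theorem 9.** *In the Gaussian model, let $m\to\infty$, $N/m\to\infty$ and $M/(2m\log(N/m))\to\alpha\in(1,\infty)$. The following hold with probability tending to one.*

*(i) Algorithm 1, with $J$ large in terms of $\alpha$, has $\mathcal T=O(1)$.*

*(ii) If $\alpha>2$, some constant stepsize has $\mathcal T=O(1)$.*

*(iii) If $\alpha<2$, the minimum of $\mathcal T$ over all constant stepsizes, even those depending on $A$ and $x^*$, is $(N/m)^{1-\alpha/2+o(1)}$. The same formula holds for $1/\gamma^*$.*

*(iv) The stepsize (3) has $\mathcal T\ge N/(40M)$.*

**Proof.** Put $L=\log(N/m)$. Since $d\le(2+o(1))mL$ by [8, Proposition 3.10], parts (i) and (ii) follow from Theorems 6 and 5. We may also assume (9).

Let $S$ be the support of $x^*$ and $\sigma=\operatorname{sign}x^*$. Then
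$$K=\{z:\|z_{S^c}\|_1\le-\langle\sigma,z\rangle\},$$
and $C-x^*$ coincides with $K$ near the origin.

*Small stepsizes are slow.* This observation is essentially [9, Theorem 2.5]. Suppose that $\gamma_j\le\bar\gamma\le1/18$ for all $j$. Given $n$, take $x_1\ne x^*$ so close to $x^*$ that the first $n$ projections are projections onto $x^*+K$. Since $\|P_Kz\|\ge\langle z,e\rangle$ for unit vectors $e\in K$, inequality (9) gives $\|x_{j+1}-x^*\|\ge(1-9\bar\gamma)\|x_j-x^*\|$. Hence,

$$\mathcal T\ge1/(18\bar\gamma).\tag{20}$$

The stepsize (3) is at most $2/\lambda_{\min}(AA^*)=(2+o(1))M/N$. This proves (iv).

For (iii), fix $\lambda\in(0,1)$ and put
$$k=\lceil m(N/m)^\lambda\rceil,\qquad\kappa^2=(1-\lambda)/\alpha.$$

*The case $\lambda<1-\alpha/2$.* Here $\kappa^2>1/2$. Put $e=-\sigma/\sqrt m$ and $a=Ae$, so that $\|a\|=1+o(1)$. Choose $p_\pm$ from (5) for $a/\|a\|$, depending only on the columns of $A$ in $S$.

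Let $z^\pm$ be supported on the $k$ indices outside $S$ at which $|(A^*p_\pm)_j|$ is largest, with entries $-(\sqrt m/k)\operatorname{sign}(A^*p_\pm)_j$. Then $e+z^\pm\in K$ and $\|z^\pm\|^2=m/k$.

The mean of the $k$ largest absolute values among $N-m$ independent standard Gaussian variables is $(1+o(1))\sqrt{2\log(N/k)}$ in probability. Hence, $\langle p_\pm,Az^\pm\rangle=-\kappa+o(1)$. Given $p_\pm$, the columns of $P_{p_\pm^\perp}A$ outside $S$ are independent of $z^\pm$. So the remaining component of $Az^\pm$ is $o(1)$. Therefore, $A(e+z^\pm)=\kappa p_\mp+o(1)$.

By (5), for small $t>0$,
$$t^{-2}\Psi_\gamma\big(x^*+t(e+z^+),\,x^*+t(e+z^-)\big)\le4m/k-2\gamma\big(\kappa^2-\tfrac12-o(1)\big).$$
Thus, $\gamma^*=O(m/k)$. For $\gamma\le\gamma^*$, inequality (20) shows that $\mathcal T$ is at least of order $k/m$. For $\gamma>\gamma^*$, we have $\mathcal T=\infty$: a finite value would force every orbit to converge to $x^*$, contrary to Theorem 3 (ii).

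*The case $\lambda>1-\alpha/2$.* Here $\kappa^2<1/2$. A standard Gaussian variable $g$ satisfies $\mathbb E(|g|-h)_+^2\le e^{-h^2/2}$ for $h\ge0$. Thresholding at $h=\sqrt{2\log(N/j)}$, where $1\le j\le N$, therefore gives
$$\sqrt M\,w\big(\{z:\|z\|_1\le R_1,\ \|z\|\le R_2\}\big)\le R_1\sqrt{2\log(N/j)}+R_2\sqrt j.$$
Use this with $j=k$ and $j=m$, together with Lemma 1 and a finite grid in $\tau$. Uniformly in $\tau\in[0,2]$, we obtain:

- $\|Az\|=O(\sqrt{k/m})\|z\|$ for all $3k$-sparse $z$;
- $\|Az\|\le\kappa\tau+o(1)$ if $\|z\|_1\le\tau\sqrt m$ and $\|z\|^2\le4m/k$;
- $\|Az\|\ge1-\tau/\sqrt\alpha-o(1)$ if $\|z\|=1$ and $\|z_{S^c}\|_1\le\tau\sqrt m$.

Let $u,v\in K$ satisfy $\|u\|=1$ and $\|u-v\|^2\le m/(kL)$. Let $I$ consist of $S$ and the indices of the $k$ largest entries, in absolute value, of each of $u_{S^c}$ and $v_{S^c}$. Put $\tau=\|u_{I\setminus S}\|_1/\sqrt m\in[0,1]$.

Since $\|(u-v)_I\|_1=o(\sqrt m)$, both $u_{I^c}$ and $v_{I^c}$ have $\ell_1$ norm at most $(1-\tau+o(1))\sqrt m$. Their squared Euclidean norms are at most $4m/k$. The three estimates show that $Au$ and $Av$ lie within $\kappa(1-\tau)+o(1)$ of $Au_I$, and that $\|Au_I\|\ge1-\tau/\sqrt\alpha-o(1)$. Moreover,
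$$1-\tau/\sqrt\alpha-\sqrt2\,\kappa(1-\tau)\ge\min\{1-\alpha^{-1/2},\,1-\sqrt2\,\kappa\}>0.$$
By (4), $\langle Au,Av\rangle\ge b$ for some $b=b(\alpha,\lambda)>0$. Lemma 4 and (7) now show that $\gamma=m/(72kL)$ satisfies $\gamma\le\gamma^*$ and $\mathcal T=O(kL/m)$.

Letting $\lambda$ tend to $1-\alpha/2$ from both sides proves (iii). □

## 8. Conclusions

For noiseless Gaussian data, and in the worst case over convex sets, dimension-free linear convergence of (2) begins at $2d$ measurements for preassigned stepsizes and at $d$ measurements for self-adaptive ones. For the $\ell_1$ ball in the sparse limit, a self-adaptive rule outperforms every constant stepsize by a power of $N/m$ between these thresholds. The gain depends on the rule, since (3) needs at least of order $N/M$ iterations.

The results have the following limits. The rates in Theorems 5, 6 and 8 are independent of the dimensions, but our bounds for $1-q$ are extremely small and the bound for $J_0$ is large. We make no claim about the practical speed of Algorithm 1, and we do not count the projections in its scalar searches. The lower bounds concern the worst starting point, and Theorem 7 does not cover variable schedules designed for a particular set $C$. We have not proved an analogue of Theorem 6 for general $Q$ or for noisy data.
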